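# The Exact Price of Adaptive Rank Selection in Multi-Environment Jackknife+

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-environment jackknife+ has an inner and an outer rank, and its valid rank pairs have a known Pareto frontier [1]. Whether the pair may be chosen from the data was left open. We settle this question for exchangeable environments of equal size and arbitrary symmetric learners, when one pair is used for the whole test environment. For any menu of pairs, we give the exact finite-sample worst-case failure probability of reporting the shortest intervals. For frontier points whose outer levels span a ratio $R$, the limiting failure probability is inflated by at most an explicit factor $\kappa(R)$, which is sharp and equals $\frac12(3+\log(R/4))$ for $R\ge4$. The limiting law is the same under i.i.d. sampling at both levels. No other method removes this price under exchangeability. Suppose that failure requires at most half of a block to be missed. Then every interval procedure whose length is pathwise within a fixed factor of the shortest menu rule has at least one eighth of that rule's worst-case failure probability. We also characterize the menus containing a frontier point for which selection is asymptotically free. Finally, choosing between two valid pairs separately at each covariate can fail with probability one.

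## 1 Introduction and problem statement

Given $m$ training environments, the coverage criterion of Duchi, Gupta, Jiang, and Sur [5] asks for intervals that contain a $1-\alpha$ fraction of the responses of a new environment with probability at least $1-\delta$. The paper [1] determines when jackknife+ endpoint quantiles meet this criterion. In the limit, an inner level $a$ and an outer level $b$ are valid exactly when

$$\frac a\alpha+\frac{2b}\delta\le1. \tag{1.1}$$

This leaves a choice. A large $a$ shortens the radii, while a large $b$ discards outlying fits. All frontier intervals use the same $m$ fits, so it is natural to compute them all and report the shortest. The validity of such adaptive selection is posed as an open direction in [1, Section 8.3].

A union bound charges one copy of $\delta$ for each available pair. General methods for selecting among conformal sets [8, 11, 15] concern a single response and do not determine the loss here. We find that the loss is governed by the range of the menu and grows only logarithmically in that range. The following results assume a common block size $n$ and write $F=\lfloor\alpha n\rfloor+1$.

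- **An exact selection law.** Theorem 3.1 gives the worst-case failure probability of the shortest rule for every menu and all $m,n$. For the complete frontier, with $P$ points, Corollary 3.3 evaluates the inflation factor as $\frac12\log P+O(1)$, up to rounding of $\delta(m+1)$ and truncation at probability one.

- **A lower bound for all interval procedures.** If $2F\le n$, no procedure that is pathwise within a fixed factor of the shortest menu length can improve on this law by more than a factor of eight (Theorem 3.2). For fixed $\alpha<1/2$, fixed $\delta$, and large $m,n$, competing with the complete frontier therefore forces worst-case failure probability at least $1/4$.

- **A closed-form price.** Theorems 3.4 and 3.5 give the limiting law and the sharp factor $\kappa(R)$. The lower bounds hold under hierarchical i.i.d. sampling. In particular, that assumption does not enlarge the region (1.1).

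- **Free menus and pointwise selection.** A menu containing a frontier point remains asymptotically valid exactly when it lies under a hyperbola tangent to the frontier at that point (Theorem 7.1). If the pair may change with the covariate, the worst inflation factor rises from $\kappa(R)$ to $R$ (Theorem 7.2).

**Proof architecture.** When two hypothetical test blocks use different inner ranks, we compare each block's residuals at the rank chosen by the *other* block. This produces a tournament in which the cost of a loss is set by the winner's rank. A prediction table realizes every such tournament and makes the intended pair the shortest. The weighted degree constraints reduce to a one-dimensional variational problem, which we solve exactly. For arbitrary procedures, a hat-guessing construction makes the menu intervals short while the location of the large responses stays independent of everything observed.

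## 2 Setup and selection conventions

We use the balanced model of [1]. Write $[r]=\{1,\dots,r\}$ and $N=m+1$. Logarithms are natural.

### 2.1 Blocks and endpoint rules

The blocks $Z_i=((X^i_j,Y^i_j))_{j=1}^n$, $i\in[N]$, are exchangeable, with standard Borel covariates and real responses. Block $N$ is the test block. A learner is a measurable map, symmetric in its training blocks, that returns a real-valued predictor.

For $k\le m$, let $\widehat f_{-k}$ be trained on the training blocks other than $k$. Let $S_k(t)$ be its $t$th largest absolute residual on block $k$. With ascending order statistics over $k\in[m]$, put

$$\mathcal I_{t,\ell}(x)=\Big[\big(\widehat f_{-k}(x)-S_k(t)\big)_{(\ell)},\ \big(\widehat f_{-k}(x)+S_k(t)\big)_{(N-\ell)}\Big].$$

Fix $\alpha\in(0,1)$. A rule *fails* if it misses at least $F=\lfloor\alpha n\rfloor+1$ test responses.

A *rank pair* is $\tau=(t,\ell)$ with $1\le t\le F$ and $1\le\ell\le N/2$. All other positive ranks already have worst-case failure probability one [1, Theorem 3.1]. The intervals of a rank pair are nonempty, and they shrink when either rank increases. The *weight* and *trim* of $\tau$ are

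$$D=F-t+1,\qquad h=\ell-1.$$

### 2.2 Menus and selectors

A *menu* $\mathcal M$ is a nonempty set of rank pairs, none of which dominates another in both ranks. Thus $D$ and $h$ increase together along a menu.

The *shortest rule* reports $\mathcal I_\tau$ for a pair $\tau\in\mathcal M$ minimizing $\sum_j\operatorname{len}\mathcal I_\tau(X^N_j)$, with any measurable tie-breaking. Let $\Gamma(\mathcal M)$ be the supremum of its failure probability over covariate spaces, exchangeable laws, and learners.

Let $\Gamma^{\rm iid}(\mathcal M)$ be the same supremum under *hierarchical i.i.d. sampling*. In that model, the environment distributions are i.i.d., and each block is an i.i.d. sample from its environment.

A *level menu* is a fixed list $\mathcal L=\{(a_r,b_r)\}_{r=1}^P$ with

$$\alpha>a_1>\dots>a_P>0,\qquad 0<b_1<\dots<b_P<\tfrac12.$$

For large $m,n$ it induces the menu $t_r=\lfloor a_r(n+1)\rfloor$, $\ell_r=\lfloor b_rN\rfloor$. All limits are taken as $\min\{m,n\}\to\infty$. Then $h_r/N\to b_r$ and

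$$D_r/F\to v_r:=1-a_r/\alpha.$$

For $\delta\in(0,1)$, the *$\delta$-frontier* is the boundary of (1.1), namely $b=\delta v/2$.

**Problem 2.1.** Determine $\Gamma(\mathcal M)$. Decide whether any other procedure can achieve comparable length with a substantially smaller worst-case failure probability.

## 3 Exact failure law and price of selection

An *$\mathcal M$-tournament* is a tournament whose vertices carry labels $\tau_i\in\mathcal M$, with weights $D_i$ and trims $h_i$, such that

$$\sum_{k:\,k\to i}D_k\le Fh_i\qquad\text{for every vertex }i. \tag{3.1}$$

Let $s(\mathcal M)$ be the largest order of an $\mathcal M$-tournament. It is finite because the indegrees are bounded. Deleting vertices preserves (3.1).

**Theorem 3.1 (Exact selection law).** *For every menu,*

$$\Gamma(\mathcal M)=\min\{1,s(\mathcal M)/N\}.$$

*The same quantity bounds the probability that at least one pair in $\mathcal M$ fails, and hence the failure probability of every selector of a single pair. Equality for the shortest rule is attained by a finitely supported exchangeable law.*

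For a single pair, $s=2\lfloor Fh/D\rfloor+1$, which recovers the law in [1].

A *procedure* is any measurable, possibly randomized map from the training blocks and test covariates to intervals $C_1,\dots,C_n$. It may be designed with knowledge of both the learner and the data law. It is *$K$-competitive* with $\mathcal M$ if, almost surely,

$$\sum_j\operatorname{len}C_j\le K\min_{\tau\in\mathcal M}\sum_j\operatorname{len}\mathcal I_\tau(X_j^N). \tag{3.2}$$

A *chain* is a sequence $\tau_1,\dots,\tau_c$ in $\mathcal M$ with $\sum_{k<i}D_k\le Fh_i$ for every $i$. Equivalently, it is a transitive $\mathcal M$-tournament. Let $c(\mathcal M)$ be the largest length of a chain.

**Theorem 3.2 (Lower bound for every procedure).** *Assume $2F\le n$. For every menu $\mathcal M$ and every $K\in[1,\infty)$, there are a learner and a finitely supported exchangeable law under which every $K$-competitive procedure fails with probability at least*

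$$\frac14\min\Big\{1,\frac{c(\mathcal M)}N\Big\}\ \ge\ \frac{\Gamma(\mathcal M)}8.$$

### 3.1 The complete lattice frontier

Assume $\lfloor\delta N\rfloor\ge1$ and put $q=\lceil\lfloor\delta N\rfloor/2\rceil$. By [1, Corollaries 3.2 and 3.3], a pair is valid at level $\delta$ exactly when $Fh<qD$. The maximal valid pairs form a menu $\mathcal M_\delta$ with $P=\min\{F,q\}$ elements.

**Corollary 3.3 (Half a logarithm).** *For all such $m,n,\alpha,\delta$,*

$$q\log(P/2)\le c(\mathcal M_\delta)\le s(\mathcal M_\delta)\le q(\log P+4).$$

*For fixed $\alpha,\delta$, it follows that $\Gamma(\mathcal M_\delta)=1$ for all large $m,n$. If also $\alpha<1/2$, the first bound of Theorem 3.2 is eventually $1/4$.*

### 3.2 Asymptotic price

Call $\mu\in[0,\infty)^P$ *feasible* for a level menu $\mathcal L$ if

$$\Big(\sum_{r\in T}v_r\mu_r\Big)^2\le2\sum_{r\in T}b_rv_r\mu_r\qquad\text{for all }T\subseteq[P]. \tag{3.3}$$

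The feasible set is compact. Let $\Lambda(\mathcal L)$ be the maximum of $|\mu|=\sum_r\mu_r$ over it.

**Theorem 3.4 (Limiting law).** *For every level menu, both $\Gamma(\mathcal L)$ and $\Gamma^{\rm iid}(\mathcal L)$ converge to $\min\{1,\Lambda(\mathcal L)\}$.*

For one pair, $\Lambda=2b/v$. Hence (1.1) is also the exact limiting validity region under hierarchical i.i.d. sampling.

Define

$$\kappa(R)=\begin{cases}(R+1)^2/(4R),&1\le R\le3,\\ 2-2/R,&3\le R\le4,\\ \tfrac12\big(3+\log(R/4)\big),&R\ge4.\end{cases}$$

**Theorem 3.5 (Sharp price on the frontier).** *Let $\mathcal L$ consist of $P\ge2$ points on the $\delta$-frontier. Put $R=b_P/b_1$ and $\rho=\max_r b_{r+1}/b_r$. Then*

$$\delta\kappa(R)/\rho\le\Lambda(\mathcal L)\le\delta\kappa(R).$$

*If $R\le4$, then $\Lambda(\mathcal L)=\delta\kappa(R)$.*

Thus $\kappa(R)$ is the best possible factor for every $R$. For example, $\kappa(2)=9/8$ and $\kappa(10)<2$, however many pairs the menu contains.

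## 4 Upper bound

We first show that the failing labels form an $\mathcal M$-tournament. We then derive quadratic inequalities for such tournaments and solve the resulting variational problem.

For $i\ne k$ in $[N]$, let $\widehat f_{-\{i,k\}}$ be trained on the other $N-2$ blocks. Let $S_{ik}(t)$ be its $t$th largest absolute residual on block $i$. If block $i$ is the test block, then candidate $k$ is the interval $\widehat f_{-\{i,k\}}(x)\pm S_{ki}(t)$. Call $i$ *bad* if some pair in $\mathcal M$ fails when $i$ is the test block.

**Lemma 4.1 (Crossed-rank comparison).** *Every array of $N$ blocks has at most $s(\mathcal M)$ bad labels.*

*Proof.* For each bad $i$, choose a failing pair $\tau_i$ and a set $J_i$ of $F$ missed coordinates. A response below the lower endpoint, or above the upper endpoint, is covered by at most $h_i$ candidates. Hence at most $Fh_i$ pairs $(j,k)$ with $j\in J_i$ have candidate $k$ covering $Y^i_j$.

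For bad $i\ne k$, orient $k\to i$ if

$$S_{ik}(t_k)<S_{ki}(t_i),$$

and orient ties arbitrarily. This defines a tournament. If $k\to i$, at most $t_k-1$ residuals of block $i$ under $\widehat f_{-\{i,k\}}$ exceed $S_{ki}(t_i)$. Candidate $k$ therefore covers at least $F-t_k+1=D_k$ coordinates of $J_i$. Summing over $k\to i$ gives (3.1). $\square$

*Proof of the upper bound in Theorem 3.1.* By exchangeability and symmetry of the learner, every label is bad with the same probability. By Lemma 4.1, this probability is at most $s(\mathcal M)/N$. $\square$

**Lemma 4.2 (Quadratic inequalities).** *Every vertex set $T$ of an $\mathcal M$-tournament satisfies*

$$\Big(\sum_{i\in T}D_i\Big)^2\le\sum_{i\in T}D_i(2Fh_i+D_i). \tag{4.1}$$

*Proof.* Multiply (3.1) by $2D_i$ and sum over $i\in T$. Each unordered pair in $T$ contributes $2D_iD_k$ to the left side, and the other terms are nonnegative. Add $\sum_{i\in T}D_i^2$ to both sides. $\square$

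*Proof of the upper bound in Theorem 3.4.* Let a largest tournament have $N\mu_r$ vertices with label $r$. Apply (4.1) to unions of label classes and divide by $N^2F^2$. Single classes show that $\mu$ stays bounded, and every limit point of $\mu$ satisfies (3.3). Hence $\limsup s/N\le\Lambda(\mathcal L)$. $\square$

Call a nondecreasing function $\beta:(0,z]\to[1,R]$ *admissible* if

$$\int_0^x\beta\ge x^2/2\qquad\text{for all }x\le z.$$

For a step function it suffices to check the ends of the steps, since the difference of the two sides is concave on each step.

**Lemma 4.3 (Variational problem).** *The maximum of $\frac12\int_0^z1/\beta$ over all $z$ and all admissible $\beta$ is $\kappa(R)$. For $R\le4$, some maximizer takes only the values $1$ and $R$.*

*Proof.* Let $\phi$ be convex and nonincreasing on $[0,\infty)$, with $\phi(x)\ge1/x$ on $[1,R]$. Put $w(x)=-\phi'(\beta(x))$, using the right derivative. Then $w$ is nonnegative and nonincreasing, and

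$$\phi(x)-\phi(\beta(x))\ge w(x)\,(\beta(x)-x).$$

The superlevel sets of $w$ are initial intervals, so admissibility makes the integral of the right side nonnegative. Therefore

$$\int_0^z\frac1\beta\le\int_0^z\phi(\beta)\le\int_0^\infty\max\{\phi,0\}. \tag{4.2}$$

In each regime we give $\phi$ and an admissible $\beta$ for which the outer terms of (4.2) agree.

*Case $1\le R\le3$.* Take $\phi(x)=(R+1-x)/R$. Let $\beta=1$ up to $(R+1)/2$, and $\beta=R$ from there to $z=R+1$. Both integrals equal $(R+1)^2/(2R)$.

*Case $3\le R\le4$.* Take

$$\phi(x)=\begin{cases}1-(R-2)(x-1)/R,&x\le2,\\ (2R-2-x)/(R(R-2)),&x\ge2.\end{cases}$$

This is convex because $R\ge3$. Its values at $1,2,R$ are $1,2/R,1/R$, so it dominates $1/x$ on $[1,R]$ because $R\le4$. Let $\beta=1$ up to $2$, and $\beta=R$ from there to $z=2R-2$. Both integrals equal $4-4/R$.

*Case $R\ge4$.* Take $z=3R/2$ and

$$(\phi(x),\beta(x))=\begin{cases}((3-x)/2,\ 1),&x\le2,\\ (1/x,\ x),&2<x\le R/2,\\ ((3R-2x)/R^2,\ R),&x>R/2.\end{cases}$$

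The linear pieces of $\phi$ extend the chords of $1/x$ over $[1,2]$ and $[R/2,R]$, so $\phi$ has the required properties. Both integrals equal $2+\log(R/4)+1$. $\square$

## 5 Matching constructions

The constructions must make a prescribed pair fail, and they must also make that pair the shortest.

### 5.1 Finite-sample sharpness

**Lemma 5.1 (Cyclic allocation).** *Given $D_1,\dots,D_g\in[F]$, there are sets $B_k\subseteq[F]$ with $|B_k|=D_k$ such that each $j\in[F]$ lies in at most $\lceil\sum_kD_k/F\rceil$ of them. The membership pattern of $j$ takes at most $g+1$ values.*

*Proof.* Lay arcs of lengths $D_1,\dots,D_g$ end to end around $\mathbb Z/F\mathbb Z$. $\square$

*Proof of the lower bound in Theorem 3.1.* Take an $\mathcal M$-tournament on $[s]$, where $s=\min\{N,s(\mathcal M)\}$. Labels outside $[s]$ have no arcs.

For $k\le s$ and $i\in[N]\setminus\{k\}$, choose $B_{ik}\subseteq[F]$ of size $D_k$. By (3.1) and Lemma 5.1, we can arrange that, for each $i\le s$, every $j$ lies in at most $h_i$ of the sets $B_{ik}$ with $k\to i$. For $k>s$, put $B_{ik}=\varnothing$.

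Give block type $i$ the covariates $(i,1),\dots,(i,n)$ and zero responses. Present the $N$ types in uniformly random order. When exactly the types $i$ and $k$ are absent from training, the learner predicts at $(i,j)$ the value

$$p_{ikj}=\begin{cases}3,&j\in[F]\setminus B_{ik},\\ \mathbf 1\{i\to k\},&j\in B_{ik},\\ 0,&j>F.\end{cases}$$

All other predictions are zero. This learner is symmetric.

Let the test type be $i\le s$. The residuals of calibration block $k$ consist of $t_i-1$ threes, $D_i$ copies of $\mathbf 1\{k\to i\}$, and zeros. Hence

$$S_{ki}(t)=3\quad(t<t_i),\qquad S_{ki}(t)=\mathbf 1\{k\to i\}\quad(t_i\le t\le F).$$

At every test covariate, $\mathcal I_{\tau_i}\subseteq[-1,4]$, whereas a menu pair with $t<t_i$ has length at least $6$. A menu pair with $t>t_i$ has the same radii as $\tau_i$ and a smaller outer rank, so its interval contains $\mathcal I_{\tau_i}$. Every minimizer of total length therefore reports exactly the intervals $\mathcal I_{\tau_i}$.

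For $j\le F$, the lower candidate $p_{ikj}-\mathbf 1\{k\to i\}$ is at least one unless $k\to i$ and $j\in B_{ik}$. There are at most $h_i$ such exceptions, so the lower endpoint exceeds the response. All $s$ types fail. $\square$

### 5.2 Sharpness under independent sampling

With i.i.d. environments, a fit cannot identify an omitted block, so the preceding table is unavailable. We replace the tournament by a random linear order. The following lemma is a form of Queyranne's theorem on scheduling polyhedra [13]; we include the short proof.

**Lemma 5.2 (Mixtures of orders).** *Let $\mu$ be feasible and put $y_r=v_r\mu_r$. There is a random permutation $\pi$ of $[P]$ such that*

$$\mathbb E\sum_{r':\,\pi(r')<\pi(r)}y_{r'}+\frac{y_r}2\le b_r\qquad\text{whenever }\mu_r>0.$$

*Proof.* Let $\gamma_r(\pi)$ denote the left side for a fixed $\pi$. By the minimax theorem, it suffices to find, for each $\omega\in[0,\infty)^P$, a permutation with $\sum_r\omega_ry_r(\gamma_r(\pi)-b_r)\le0$.

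Order the indices by decreasing $\omega_r$. Every initial segment $T$ satisfies

$$\sum_{r\in T}y_r\gamma_r(\pi)=\frac12\Big(\sum_{r\in T}y_r\Big)^2\le\sum_{r\in T}y_rb_r.$$

Since $\omega$ is a nonnegative combination of indicators of initial segments, the claim follows. $\square$

*Proof of the lower bound in Theorem 3.4.* Scaling down preserves feasibility, so choose a feasible $\mu$ with $|\mu|=\min\{1,\Lambda(\mathcal L)\}$. Fix $\eta\in(0,1)$. Let $\varepsilon>0$ be smaller than $1-\alpha$, $a_P$, and every gap $a_r-a_{r+1}$. We reduce it once more below.

*The law.* An environment consists of a bit $A\sim\operatorname{Bernoulli}((1-\eta)|\mu|)$ and an independent uniform tag $G=(G^1,\dots,G^5)\in(\mathbb R/\mathbb Z)^5$. Its observations are $X=(A,G,V)$ and $Y=0$, where the variables $V$ are i.i.d. uniform on $[0,1)$.

*The learner.* Fix maps $\mathsf r$ and $\mathsf p$ that send a uniform variable to the law $\mu/|\mu|$ and to the law in Lemma 5.2, respectively. Let $\Sigma$ be the sum of the training tags, each read from the first observation of its block. At $(A,G,V)$, compute

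$$r=\mathsf r(\Sigma^1+G^1),\qquad\pi=\mathsf p(\Sigma^2),\qquad u=(\Sigma^3+G^4)\bmod1,$$

and put

$$\zeta=1+\frac{\pi(r)-1+u}P\in[1,2).$$

Regard $[0,\alpha+\varepsilon)$ as a circle. Let $\mathcal J$ be its arc of length $a_r-\varepsilon$ starting at $(\alpha+\varepsilon)\Sigma^5$. Predict $5$ if $V\in\mathcal J$, predict $A\zeta$ if $V$ is elsewhere on the circle, and predict zero if $V\ge\alpha+\varepsilon$.

*The selected pair.* Put $\Theta=\sum_{k\le m}G_k$ and $r_0=\mathsf r(\Theta^1)$. On block $k$, the fit $\widehat f_{-k}$ uses the index $r_0$, whatever $k$ is. Let $\zeta_k$ be its value of $\zeta$ there. Define the *ideal radius* of block $k$ at level $r$ to be $5$ for $r>r_0$ and $A_k\zeta_k$ for $r\le r_0$.

Conditionally on the environments, the law of large numbers shows that the radii $S_k(t_r)$, $r\in[P]$, equal their ideal values with probability $1-o(1)$, uniformly in the conditioning. The number $e$ of exceptional blocks is therefore $o_{\mathbb P}(N)$.

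Changing $e$ candidates moves each order statistic by at most $e$ positions. Writing $\overline{\mathcal I}_r(\ell)$ for the interval built from ideal radii, we obtain

$$\overline{\mathcal I}_r(\ell_r+e)\subseteq\mathcal I_{t_r,\ell_r}\subseteq\overline{\mathcal I}_r(\ell_r-e).$$

With probability tending to one, the following statements hold at every covariate:

- Pair $r_0$ gives a subset of $[-2,7]$.
- Every pair $r>r_0$ has length at least $10$, because $\ell_r+e\le N/2$.
- Every pair $r<r_0$ gives a superset of the interval of pair $r_0$, because their ideal radii agree and $\ell_r+e\le\ell_{r_0}-e$.

On this event, the shortest rule reports the intervals of pair $r_0$.

*Failure.* Condition on $(\Theta,Z_N)$, with $A_N=1$. For $m\ge3$, the variables $(A_k,G_k)$, $k\le m$, retain their marginal laws and are pairwise independent.

Fix a test coordinate with $V<\alpha+\varepsilon$. Its ideal lower candidate $k$ is nonpositive only if $A_k=1$, the point $V$ is outside the arc, and the test value of $\zeta$ is at most $\zeta_k$. The test index, the permutation, the two values of $u$, and the arc position are conditionally independent. This event thus has probability

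$$(1-\eta)\sum_r\mu_r\,\frac{\alpha-a_r+2\varepsilon}{\alpha+\varepsilon}\Big(\mathbb P\{\pi(r)<\pi(r_0)\}+\tfrac12\mathbf 1\{r=r_0\}\Big).$$

By Lemma 5.2, this is at most $(1-\eta/2)b_{r_0}$ once $\varepsilon$ is small enough.

By Chebyshev's inequality, at most $(1-\eta/4)b_{r_0}N$ ideal lower candidates are nonpositive, except with probability $O(1/N)$. Adding the $e$ exceptional blocks keeps this count below $\ell_{r_0}$ with probability tending to one. Markov's inequality now shows that all but $o_{\mathbb P}(n)$ test coordinates with $V<\alpha+\varepsilon$ are missed. There are $(\alpha+\varepsilon+o_{\mathbb P}(1))n$ such coordinates, so the rule fails.

Hence $\liminf\Gamma^{\rm iid}(\mathcal L)\ge(1-\eta)|\mu|$. Let $\eta\downarrow0$ and use $\Gamma^{\rm iid}\le\Gamma$. $\square$

### 5.3 Evaluation on the frontier

*Proof of Theorem 3.5.* Associate with $\mu$ the step function $\beta$ whose $r$th step has height $b_r/b_1$ and width $v_r\mu_r/b_1$. Since $b_r=\delta v_r/2$,

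$$|\mu|=\frac\delta2\int\frac1\beta.$$

The inequalities (3.3) for initial segments say that $\beta$ is admissible. They imply the remaining inequalities, because the integral of a nondecreasing function over a set is at least its integral over the initial interval of the same length.

Lemma 4.3 now gives the upper bound, with equality for $R\le4$. For the lower bound, round a maximizer up to the next available height. This preserves admissibility and decreases $1/\beta$ by a factor of at most $\rho$. $\square$

*Proof of Corollary 3.3.* In an $\mathcal M_\delta$-tournament, a vertex with $h=0$ has no incoming arc. There is at most one such vertex, and we delete it. The remaining weights lie in $[D_*,F]$, where $D_*=\max\{1,F/q\}=F/P$.

Since $Fh<qD$, inequality (4.1) gives

$$\Big(\sum_{i\in T}D_i\Big)^2\le(2q+1)\sum_{i\in T}D_i^2.$$

Sort the weights. The step function with heights $D_i/D_*$ and widths $2D_i/((2q+1)D_*)$ is then admissible with $R=P$. Lemma 4.3 and the elementary bound $\kappa(P)\le1+\frac12\log P$ yield

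$$s(\mathcal M_\delta)\le1+(2q+1)\big(1+\tfrac12\log P\big)\le q(\log P+4),$$

where the last step uses $P\le q$.

For the lower bound, we build a chain. Start with $x_1=0$. While $x_i\le F(q-1)$, the pair with

$$h=\lceil x_i/F\rceil,\qquad D=\lfloor Fh/q\rfloor+1$$

is a valid rank pair. Choose $\tau_i\in\mathcal M_\delta$ dominating it, and set $x_{i+1}=x_i+D_i$. Then $Fh_i\ge x_i$ and $D_i\le(x_i+F+q)/q$. If the process stops after $c$ terms, then

$$Fq<x_{c+1}+F+q\le(F+q)e^{c/q}.$$

Since $Fq/(F+q)\ge P/2$, we obtain $c\ge q\log(P/2)$. The final assertions follow from $q/N\to\delta/2$ and $P\to\infty$. $\square$

## 6 Extension to arbitrary procedures

The responses in Section 5 are zero, so a procedure that knows the law could cover them at no cost. We now hide them.

### 6.1 Hidden responses

Fix an integer $W\ge2$ with $WF\le n$, and any sequence $\tau_1,\dots,\tau_s$ in $\mathcal M$ with $s\le N$. For each $i\le s$, use Lemma 5.1 to choose sets $B_{ik}\subseteq[F]$ of sizes $D_k$, for $k<i$.

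Let $G_1,\dots,G_s$ be independent and uniform on $\mathbb Z/W\mathbb Z$, and put $G_i=0$ for $i>s$. For $i\le s$, let $E_i$ be the event that

$$\sum_{k\ne i}G_k=0\quad\text{and}\quad\#\{k<i:G_k=w,\ j\in B_{ik}\}\le h_i\ \text{ for all }w,j. \tag{6.1}$$

**Lemma 6.1 (Short intervals around hidden responses).** *For every $K\in[1,\infty)$, there are a learner and a finitely supported exchangeable law under which every $K$-competitive procedure fails with probability at least*

$$\Big(1-\frac1W\Big)\frac1N\sum_{i=1}^s\mathbb P(E_i).$$

*Proof.* Put $\lambda_i=(2nK+1)^i$. Index the first $WF$ coordinates of a block by $(w,j)\in(\mathbb Z/W\mathbb Z)\times[F]$. Covariates identify the type and the coordinate, and carry no other information.

Type $i\le s$ has response $\lambda_i$ at the coordinates $(G_i,j)$, $j\in[F]$. Every other response is zero. Present the types in an independent uniformly random order.

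If exactly the types $i,k$ are absent from training, the learner reads the other variables $G_r$ from the training responses and computes

$$g_{ik}=-\sum_{r\ne i,k}G_r.$$

When $k<i\le s$, it predicts $\lambda_i$ at the coordinates $(g_{ik},j)$, $j\in B_{ik}$, of type $i$. Every other prediction is zero, including on inputs of any other form.

Suppose that the test type is $i\le s$ and that $E_i$ holds. Then $g_{ik}=G_k$ for every $k\ne i$. The radii at rank $t_i$ are as follows:

- If $i<k\le s$, the fit predicts exactly $D_i$ of the $F$ nonzero responses of block $k$, and all of its zero responses. Only $t_i-1$ residuals are nonzero, so the radius is zero.
- If $k<i$, the radius is $\lambda_k\le\lambda_{i-1}$.
- If $k>s$, the radius is zero.

By (6.1), at most $h_i$ centers are nonzero at each test coordinate. Thus $\mathcal I_{\tau_i}\subseteq[-\lambda_{i-1},\lambda_{i-1}]$ throughout the test block. By (3.2), every interval reported by the procedure has length at most $2nK\lambda_{i-1}<\lambda_i$. No such interval contains both $0$ and $\lambda_i$.

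Two values of $G_i$ give response vectors that differ in $2F$ coordinates. Each of these coordinates is missed under at least one of the two values. Hence at most one value of $G_i$ gives fewer than $F$ misses.

Given the test type, $G_i$ is independent of the training blocks, the test covariates, the event $E_i$, and the procedure's randomness. The conditional failure probability is therefore at least $1-1/W$. Averaging over the test type proves the lemma. $\square$

*Proof of Theorem 3.2.* Apply Lemma 6.1 with $W=2$ to a chain of length $\min\{N,c(\mathcal M)\}$. The second condition in (6.1) then always holds, so $\mathbb P(E_i)\ge1/2$. This gives the first bound.

It remains to show that $c(\mathcal M)\ge s(\mathcal M)/2$. Number the vertices of a largest tournament so that $D_i$, and hence $h_i$, is nondecreasing. Applying (4.1) to $[i]$ gives

$$\Big(\sum_{k\le i}D_k\Big)^2\le(2Fh_i+D_i)\sum_{k\le i}D_k,$$

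so $\sum_{k<i}D_k\le2Fh_i$. For odd $i$, the odd indices below $i$ carry at most half of this sum. The odd-numbered vertices therefore form a chain. $\square$

### 6.2 The coefficient of the logarithm

A larger alphabet improves the constant in the limit.

**Theorem 6.2 (Asymptotic bound for every procedure).** *Fix an integer $W\ge2$ with $W\alpha<1$, a level menu $\mathcal L$, and $K\in[1,\infty)$. With $b_0=0$, put*

$$\Lambda_0=\sum_{r=1}^P\frac{b_r-b_{r-1}}{v_r}.$$

*There are learners and exchangeable laws under which every $K$-competitive procedure fails with probability at least*

$$(1-1/W)\min\{1/W,\Lambda_0\}-o(1).$$

*Proof.* Fix $\eta\in(0,1)$ and put $\xi=(1-\eta)\min\{W,1/\Lambda_0\}$. For $r=1,\dots,P$ in order, list pair $r$ exactly $\lfloor\xi N(b_r-b_{r-1})/v_r\rfloor$ times. The sequence has length $s\le N$, with $s/N\to\xi\Lambda_0$. Uniformly in $i$,

$$\frac1F\sum_{k<i}D_k\le(1-\eta+o(1))\,Wh_i.$$

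Each count in (6.1) is therefore binomial, with at most $N$ trials and mean at most $(1-\eta+o(1))h_i$. For each $i$, Lemma 5.1 shows that at most $WN$ of these counts are distinct. Since $h_i\ge b_1N-2$, Hoeffding's inequality and a union bound give $\mathbb P(E_i)\ge1/W-o(1)$, uniformly in $i$. Apply Lemma 6.1 and let $\eta\downarrow0$. $\square$

Along finer and finer menus on a frontier segment of ratio $R$, the sum $\Lambda_0$ tends to $\frac\delta2(\log R+1)$. When this is at most $1/W$ and $R\ge4$, the best worst-case failure probability among competitive procedures lies, in the limit, between

$$\Big(1-\frac1W\Big)\frac\delta2(\log R+1)\qquad\text{and}\qquad\frac\delta2(\log R+3-\log4).$$

In this regime, no procedure improves the coefficient of the logarithm by more than a factor $1-O(\alpha)$.

## 7 Consequences and efficiency

We first identify the adaptivity that is available without changing $\delta$. We then show why the selected pair must be common to the test block.

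### 7.1 Menus that cost nothing

**Theorem 7.1 (The tangent hyperbola).** *Let a level menu $\mathcal L$ contain a point $(a_*,b_*)$ of the $\delta$-frontier. Then $\lim\Gamma(\mathcal L)\le\delta$ if and only if every $(a,b)\in\mathcal L$ satisfies*

$$\frac b{b_*}+\frac{\alpha-a_*}{\alpha-a}\le2. \tag{7.1}$$

*In finite samples, $s(\mathcal M)\le\sigma$ whenever there are $\sigma,D_0>0$ with $D(2Fh+D)\le\sigma D_0(2D-D_0)$ for every pair in $\mathcal M$.*

*Proof.* Condition (7.1) is equivalent to $2bv\le\delta v_*(2v-v_*)$. Suppose that it holds throughout $\mathcal L$. For feasible $\mu$, put $y=\sum_rv_r\mu_r$. Taking $T=[P]$ in (3.3) gives

$$\delta v_*^2|\mu|\le2\delta v_*y-y^2\le\delta^2v_*^2.$$

Thus $\Lambda(\mathcal L)\le\delta$. The same calculation, applied to (4.1) with $y=\sum_iD_i$, proves the finite-sample assertion.

Conversely, suppose that $(a,b)$ violates (7.1). Put mass $\varepsilon$ on it and mass $\delta-\varepsilon$ on $(a_*,b_*)$. For small $\varepsilon>0$, both singleton constraints are strict. The joint constraint has slack

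$$\varepsilon\big[2bv-\delta v_*(2v-v_*)\big]-\varepsilon^2(v-v_*)^2>0.$$

Both masses can therefore be increased, so $\Lambda(\mathcal L)>\delta$. Theorem 3.4 completes the proof. $\square$

On the frontier, (7.1) reads $v/v_*+v_*/v\le2$. Hence no asymptotically valid menu contains two frontier points. However, the boundary of (7.1) is tangent to the frontier, so local tuning sacrifices only a second-order amount of trimming.

### 7.2 Pointwise selection can fail completely

Let $\Gamma^{\rm pt}(\mathcal M)$ be the worst-case failure probability when the shortest menu interval is chosen separately at each covariate.

**Theorem 7.2 (Linear price of pointwise selection).** *Let $\mathcal M=\{(t_1,\ell_1),(t_2,\ell_2)\}$ be a menu with $t_1>t_2$. If a positive integer $d$ satisfies*

$$dD_1\le(t_2-1)\min\{d,h_2\}+D_2\min\{d,h_1\}, \tag{7.2}$$

*then $\Gamma^{\rm pt}(\mathcal M)\ge\min\{1,(2d+1)/N\}$.*

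*For a level menu on the $\delta$-frontier with $R=b_P/b_1$, we have $\limsup\Gamma^{\rm pt}\le\min\{1,\delta R\}$. If it has two points, then also*

$$\liminf\Gamma^{\rm pt}\ge\min\{1,\delta R(1-v_2+v_1)\}.$$

Letting $v_2\downarrow0$ with $R$ fixed shows that the factor $R$ is sharp.

*Proof.* Put $s=\min\{N,2d+1\}$. Take a tournament on $[s]$ with indegrees at most $d$, and add all arcs from $[s]$ to the remaining labels. Let $Q=[t_2-1]$ and $Q'=[F]\setminus Q$.

List each element of $Q$ consecutively $\min\{d,h_2\}$ times, and each element of $Q'$ consecutively $\min\{d,h_1\}$ times. By (7.2), we can deal the first $dD_1$ entries cyclically into $d$ sets. Each set receives $D_1$ distinct elements. For each $i\le s$, assign different members of this list of sets as the $B_{ik}$ with $k\to i$. For all other ordered pairs, put $B_{ik}=\{t_1,\dots,F\}\subseteq Q'$.

Use the law of Section 5.1 with the table

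$$p_{ikj}=\begin{cases}4,&j\in Q\setminus B_{ik},\\ 3,&j\in Q'\setminus B_{ik},\\ \mathbf 1\{i\to k\},&j\in B_{ik},\\ 0,&j>F.\end{cases}$$

For each $i\le s$ and $j\in Q$, at least $m-h_2\ge h_2+1$ entries equal $4$. Raise exactly $h_2$ of them to $11$.

Every residual vector has exactly $t_1-1\ge t_2$ entries that are at least $3$, and at most $t_2-1$ of these exceed $3$. Hence

$$S_{ki}(t_2)=3,\qquad S_{ki}(t_1)=\mathbf 1\{k\to i\}.$$

Let the test type be $i\le s$. At $j\in Q'$, pair 1 has length at most $5$ and pair 2 has length at least $6$. Pair 1 has at most $h_1$ nonpositive lower candidates, so it is selected and misses zero.

At $j\in Q$, at most $h_2$ centers are zero and exactly $h_2$ equal $11$, so pair 2 gives $[1,7]$. Since $\ell_1\le h_2$, the interval of pair 1 contains $[4,11]$. Pair 2 is selected and misses zero. Thus all $s$ types fail.

For two frontier points, take $d=\lfloor((t_2-1)h_2+D_2h_1)/D_1\rfloor$. Then

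$$d/N\to\tfrac\delta2R(1-v_2+v_1)>b_2,$$

so (7.2) holds for large $m,n$. For the upper bound, every menu interval contains $\mathcal I_{t_1,\ell_P}$. Its limiting worst-case failure probability is $\min\{1,2b_P/v_1\}=\min\{1,\delta R\}$. $\square$

**Example 7.3.** Take $m=19$, $n=200$, and $\alpha=\delta=0.2$. Then $F=41$, and the complete frontier is $\{(41,1),(21,2)\}$.

| Rule | Exact worst-case failure probability |
|---|---|
| Pair $(41,1)$ | $1/20$ |
| Pair $(21,2)$ | $3/20$ |
| Shorter pair for the whole block | $4/20$ |
| Shorter interval at each covariate | $1$ |

For the third row, take a directed triangle labelled $(21,2)$ and a source labelled $(41,1)$. It satisfies (3.1) and meets the union bound. For the last row, take $d=10$ in (7.2).

## 8 Meaning, related work, and boundaries

### 8.1 What the selection law explains

On the frontier, a pair's trim is proportional to its weight. A block with a large trim can therefore absorb losses to many blocks of small weight. Each multiplicative band of weights then supports another group of failing blocks, which produces the logarithm.

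The effect comes from the dependence of the fits on the omitted block. For a learner that ignores its training data, every interval in $\mathcal M_\delta$ contains $\mathcal I_{F,q}$, whose failure probability is at most $q/N$ [1, Theorem 6.5].

### 8.2 Relation to prior work

**Jackknife+ and its frontier.** The comparison tournament is due to Barber et al. [2]. The incidence count and the realization by permuted block types come from [1], which treats fixed ranks and an outer rank drawn independently of the data. The device of recovering information from a group sum of the training data appears in the lower bounds of [2, 3], and we adapt it in Section 5.2. Gasparin [7] shows that the single-response jackknife+ statistic is a p\*-value in the sense of Wang [14], and derives randomized thresholds and merging with data-independent weights. Inequality (4.2) uses the same convex order, applied after weighting blocks by their selected inner ranks.

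**Selection.** Yang and Kuchibhotla [15], Liang, Zhu, and Barber [11], and Hegazy et al. [8] study selection among conformal sets for one response. Logarithmic corrections also arise when choosing a quantile of dependent p-values [9, 12]. These works do not treat the coupled two-level ranks studied here.

**Classical tools.** Inequalities (3.3) are weighted forms of Landau's score conditions [10] and match Queyranne's scheduling inequalities [13]. Convex majorants as optimality certificates are standard; see Dworczak and Martini [6]. The first branch of $\kappa$ is the Kantorovich constant. The guess $g_{ik}$ in Section 6 is the modular-sum strategy from hat guessing [4].

To our knowledge, the selection law, its sharp price, and the lower bound for arbitrary competitive procedures are new.

### 8.3 Scope and open directions

All results concern equal block sizes, and the lower bounds use specially constructed learners. The formula in Theorem 3.1 is combinatorial, and we do not give an efficient algorithm for $s(\mathcal M)$ in general.

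Theorems 3.2 and 6.2 concern intervals, pathwise length comparisons, and exchangeable laws. They do not address expected length or disconnected prediction sets. We have not proved them under hierarchical i.i.d. sampling, and the constant $1/8$ is not claimed to be optimal. For pointwise selection, the exact law of a general menu remains open.

## 9 Conclusion

The frontier of [1] cannot be used adaptively at its nominal level. Selecting one pair per test block multiplies the limiting failure probability by up to $\kappa(R)$, and selecting at each covariate multiplies it by up to $R$. When $2F\le n$, no pathwise competitive interval procedure avoids more than a constant factor of the first cost. Selection remains asymptotically free within the region (7.1).

## References

[1] *Exact Coverage Frontiers for Multi-Environment Jackknife+*. AI-generated manuscript from the research pipeline of C. Liu and H. Li.

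[2] R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Predictive inference with the jackknife+. *The Annals of Statistics*, 49(1):486–507, 2021.

[3] M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, 17(2):2044–2066, 2023.

[4] S. Butler, M. T. Hajiaghayi, R. D. Kleinberg, and T. Leighton. Hat guessing games. *SIAM Journal on Discrete Mathematics*, 22(2):592–605, 2008.

[5] J. C. Duchi, S. Gupta, K. Jiang, and P. Sur. Predictive inference in multi-environment scenarios. *Statistical Science*, 40(3):392–416, 2025.

[6] P. Dworczak and G. Martini. The simple economics of optimal persuasion. *Journal of Political Economy*, 127(5):1993–2048, 2019.

[7] M. Gasparin. Jackknife+: new insights, extensions and merging. arXiv:2612.13491, 2026.

[8] M. Hegazy, L. Aolaritei, M. I. Jordan, and A. Dieuleveut. Valid selection among conformal sets. arXiv:2506.20173, 2025.

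[9] G. Hommel. Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical Journal*, 25:423–430, 1983.

[10] H. G. Landau. On dominance relations and the structure of animal societies: III. The condition for a score structure. *Bulletin of Mathematical Biophysics*, 15:143–148, 1953.

[11] R. Liang, W. Zhu, and R. F. Barber. Conformal prediction after data-dependent model selection. arXiv:2408.07066, 2024.

[12] N. Meinshausen, L. Meier, and P. Bühlmann. p-values for high-dimensional regression. *Journal of the American Statistical Association*, 104(488):1671–1681, 2009.

[13] M. Queyranne. Structure of a simple scheduling polyhedron. *Mathematical Programming*, 58:263–285, 1993.

[14] R. Wang. Testing with p\*-values: Between p-values, mid p-values, and e-values. *Bernoulli*, 30(2):1313–1346, 2024.

[15] Y. Yang and A. K. Kuchibhotla. Selection and aggregation of conformal prediction sets. *Journal of the American Statistical Association*, 2024. arXiv:2104.13871.
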